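# From Covering Numbers to Minimax Rates under Stochastic Mixability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mixability gives empirical risk minimization (ERM) a fast rate over finite classes. Mehta and Williamson stated an extension to classes whose $L_2(P)$ covering numbers are at most $(K/u)^C$, where $P$ is the data distribution. We determine how far such an extension can go. For any bound $N(u)$ on these covering numbers that is not extremely small, we find the minimax excess risk over stochastically mixable problems with bounded loss, up to universal constants. ERM attains it, and the lower bound holds for all learners, proper or not. If $\int_0^1\sqrt{N(u)}\,du$ is finite, the rate is $O(\log n/n)$. Otherwise no learner achieves any rate, even without noise. Hence the stated extension has the right rate for $C<2$ and fails for $C\ge2$. For classes of $M\ge n$ functions, the minimax rate is $\log n/n$, $(\log n+\log^*M)/n$ or $(\log n+\log\log M)/n$, according as $C<2$, $C=2$ or $C>2$.

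## 1 Introduction

A fast rate in statistical learning needs two hypotheses, one on the noise and one on the size of the class. Stochastic mixability (van Erven et al., 2012) is of the first kind. Mehta and Williamson (2014) showed that it gives ERM over $M$ functions an excess risk of $O(\log M/n)$. For bounded losses the condition is now well understood: van Erven et al. (2015), who call it the central condition, proved it equivalent to the Bernstein condition. This paper concerns the second hypothesis.

Fast-rate theorems for infinite classes usually assume a bound on bracketing, empirical or universal entropy, or on the VC dimension (Massart and Nédélec, 2006; Grünwald and Mehta, 2019; Hanneke et al., 2026). Theorem 7 of Mehta and Williamson is stated under a much weaker hypothesis, namely polynomial covering numbers in $L_2(P)$ for the true distribution alone. Its proof passes to universal entropy (in their Lemma 12), which is also how they describe VC-type classes informally. Nothing below contradicts the theorem under that stronger hypothesis. We ask what a bound in $L_2(P)$ alone yields.

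Two lines of work bear on this question. Benedek and Itai (1991) conjectured that a uniform bound on covering numbers suffices for learning under a family of distributions, and Dudley et al. (1994) disproved it. The recent version of their example by Hopkins et al. (2025) has covering numbers exponential in $1/u$. These examples do not identify which bounds suffice.

The closest work is that of Blanchard, Cohen and Kontorovich (2024) on countable classes of sets. They showed that a bound $N$ on $L_1(P)$ covering numbers forces uniform convergence if and only if $\int_0^1N<\infty$. In particular, polynomial bounds do not always force it. They do not obtain matching rates, and a failure of uniform convergence does not by itself rule out learning. Tight deviation rates are known for independent sets (Blanchard and Voráček, 2024).

**Contributions.** We show that the minimax excess risk over $\eta$-stochastically mixable problems with $L_2(P)$ covering numbers at most $N$ is of order
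$$\min\Big\{1,\frac{A_n+\tau_n}{n}\Big\}.$$
Here $A_n$ is a chaining sum over the scales above $n^{-2}$. The term $\tau_n$ accounts for all finer scales, and is the length of an explicit recursion driven by $\int\sqrt N$. The formula yields the dichotomy and the three regimes in the abstract. We also determine the covering bounds for which the Benedek–Itai conjecture holds for countable classes. The threshold for classification turns out to differ from the one for real-valued losses.

Section 2 defines the problem and the two terms. Section 3 controls the fine scales from above, and Section 4 builds the examples that match this control. Section 5 states the minimax rate, and Section 6 draws its consequences. Section 7 treats classification, and Section 8 discusses what remains open.

## 2 Stochastic mixability, covering profiles, and ERM

### 2.1 The setting

A problem $(\ell,\mathcal F,P)$ consists of a nonnegative loss, a countable class $\mathcal F\subset\mathbb R^{\mathcal X}$, and a distribution on $\mathcal X\times\mathcal Y$. We assume that every $\ell_f(x,y):=\ell(y,f(x))$ takes values in $[0,1]$ and that $P\ell_f$ has a minimizer $f^*\in\mathcal F$. Put $Z_f=\ell_f-\ell_{f^*}$.

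The empirical measure of an iid sample $z_1,\dots,z_n$ is $P_n$, and $n\ge16$ throughout. An ERM is any measurable choice $\hat f\in\mathcal F$ whose empirical risk is within $1/(4n)$ of the infimum. The letter $c$ denotes positive universal constants.

### 2.2 Stochastic mixability

The problem is *$\eta$-stochastically mixable* if $Pe^{-\eta Z_f}\le1$ for all $f\in\mathcal F$. A realizable problem, in which $\ell_{f^*}=0$ almost surely, has this property for every $\eta$. Since $e^{-x}\ge1-x+x^2/3$ on $[-1,1]$, for $\eta\le1$ the property implies the familiar bound
$$PZ_f^2\le\frac3\eta PZ_f.\tag{1}$$

### 2.3 Covering profiles

Distances are in $L_2$ unless stated otherwise. Let $\mathcal N(u,\mathcal G)$ be the least number of closed balls of radius $u$, centered in $\mathcal G$, that cover $\mathcal G$. Let $D(u,\mathcal G)$ be the least number of sets of diameter at most $u$ that cover $\mathcal G$. Then $\mathcal N\le D$, and $D$ does not increase on passing to a subset or to a 1-Lipschitz image.

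A *profile* is a nonincreasing right-continuous function $N:(0,1)\to[2,\infty)$. A class *obeys* $N$ if its covering numbers satisfy $\mathcal N(u,\cdot)\le N(u)$ for all $u\in(0,1)$. A problem obeys $N$ if $\{\ell_f:f\in\mathcal F\}$ does so in $L_2(P)$. We study
$$\mathcal R_n(N,\eta)=\sup_{(\ell,\mathcal F)}\ \inf_{\hat f}\ \sup_P\ \mathsf E\big[P\ell_{\hat f}-P\ell_{f^*}\big].$$
The inner supremum is over those $P$ for which the problem is $\eta$-stochastically mixable and obeys $N$. The infimum is over all learners, which may randomize and may predict outside $\mathcal F$.

### 2.4 Coarse and fine scales

Let $e_0=1$, and for $k\ge1$ let $e_k=\inf\{u:N(u)\le2^{2^k}\}$, with $\inf\emptyset=1$. Then $e_k\downarrow0$, and
$$N(u)\ge2^{2^k}\quad\text{for }u<e_k.\tag{2}$$
Let $k_1=\min\{k:e_k<n^{-2}\}$. For $k<k_1$ put
$$\xi_k=\frac{\sqrt{2^k/n}}{e_k},\qquad\lambda_k=\log(1+\xi_k),\qquad a_k=\frac{2^k}{\eta+\lambda_k},\qquad\text{and let}\quad A_n=\sum_{k<k_1}a_k.$$
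When $\xi_k\le1$, the term $a_k/n$ is comparable to the smaller of the finite-class rate $2^k/(\eta n)$ and Dudley's term $e_k\sqrt{2^k/n}$.

For the fine scales, put
$$J(\varepsilon)=\int_\varepsilon^1\sqrt{N(u)}\,du.$$
Unlike Dudley's integral, this contains no logarithm. Start from $\varepsilon_0=n^{-2}$. Given $\varepsilon_0,\dots,\varepsilon_j$, let $B_j=(\varepsilon_0\cdots\varepsilon_j)^{-2}$. If $J(0)\le B_j$, stop and set $\tau_n=j$. Otherwise let
$$\varepsilon_{j+1}=\max\{\varepsilon\le\varepsilon_0:J(\varepsilon)\ge B_j\}.$$
The $\varepsilon_j$ are positive and nonincreasing. Set $\tau_n=\infty$ if the recursion never stops. Since $B_j\ge n^{4(j+1)}$, this happens exactly when $J(0)=\infty$, and in general
$$\tau_n\le\frac{\log J(0)}{4\log n}.\tag{3}$$

The next two sections show that $\tau_n$ measures how many sample points a class can fit using tiny perturbations. Each further point uses up a portion of the integral $J$, and the portions grow rapidly.

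## 3 Pisier's inequality and the fine scales

We use the following inequality of Pisier (1983), as given by Ledoux and Talagrand (1991, Theorem 11.1).

> Let $(H,d)$ be a countable pseudometric space of diameter at most $\Delta$, let $p\ge1$, and suppose $\|X_h-X_{h'}\|_p\le L\,d(h,h')$ for all $h,h'\in H$. Then $\mathsf E\sup_{h,h'}|X_h-X_{h'}|\le8L\int_0^\Delta\mathcal N(v,H,d)^{1/p}\,dv$.

Applied directly, this gives a bound linear in $J$. We apply it to products over several sample points, which gives a bound logarithmic in $J$. In this section $\mathcal L$ is a countable class of $[0,1]$-valued functions obeying $N$.

**Lemma 1 (One Block).** *Let $0\le\varepsilon'<\varepsilon\le n^{-2}$ and $r\ge1$ satisfy $J(\varepsilon')\le\varepsilon^{-r}$. Let $T$ and $T'$ be minimal nets of $\mathcal L$ at radii $2\varepsilon$ and $2\varepsilon'$, with $T'=\mathcal L$ if $\varepsilon'=0$. Let $\pi:T'\to T$ be a nearest-point map. Then*
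$$\mathsf E\sup_{f\in T'}nP_n|f-\pi f|\le4r+9.$$

*Proof.* The members of $H=\{|f-\pi f|:f\in T'\}$ have norm at most $2\varepsilon$. Split $T'$ into at most $N(u\vee2\varepsilon')$ sets of diameter at most $2u$, and split each set further by the value of $\pi$. This gives $\mathcal N(2u,H)\le|T|\,N(u\vee2\varepsilon')$. Monotonicity of $N$ gives $\sqrt{|T|}\le J(\varepsilon')/\varepsilon$ and $\int_0^{2\varepsilon}\sqrt{N(u\vee2\varepsilon')}\,du\le2J(\varepsilon')$. Hence
$$\int_0^{4\varepsilon}\sqrt{\mathcal N(v,H)}\,dv\le4\varepsilon^{-2r-1}.$$

Let $s=\lceil4r+4\rceil\ge8$, and let $X_h=h(z_1')\cdots h(z_s')$ for iid $z_i'\sim P$. Telescoping and independence give $\|X_h-X_{h'}\|_2\le s(2\varepsilon)^{s-1}\|h-h'\|$. By Pisier's inequality,
$$\mathsf E\sup_hX_h\le(2\varepsilon)^s\big(1+16s\,\varepsilon^{-2r-2}\big)\le17s\,(2\sqrt\varepsilon)^s\le(4/n)^s.$$

Suppose $v_1,\dots,v_n\in[0,1]$ have sum $V$. Summing over one index at a time shows that
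$$\sum_{i_1,\dots,i_s\text{ distinct}}v_{i_1}\cdots v_{i_s}\ge(V-s)_+^s.$$
Therefore $W=\sup_hnP_nh$ satisfies $\mathsf E(W-s)_+^s\le n^s\,\mathsf E\sup_hX_h\le4^s$. Jensen's inequality gives $\mathsf EW\le s+4$. ∎

**Theorem 2 (Fine-Scale Control).** *If $\tau_n<\infty$, there are a set $T\subset\mathcal L$ with $|T|\le N(2n^{-2})$ and a map $\rho:\mathcal L\to T$ such that*
$$\mathsf E\sup_{f\in\mathcal L}nP_n|f-\rho f|\le41(\tau_n+1).$$

*Proof.* Group the indices $j=0,\dots,\tau_n$ by the value $i=\lfloor\log_2\log(1/\varepsilon_j)\rfloor$, and let $m_i$ be the size of group $i$.

For a nonempty group $i$, let $\varepsilon$ be its first scale and $j$ its last index. If $j<\tau_n$, put $\varepsilon'=\varepsilon_{j+1}$. Then $\varepsilon'<\varepsilon\le\varepsilon_0$, so $J(\varepsilon')=B_j$ by continuity. If $j=\tau_n$, put $\varepsilon'=0$, so that $J(\varepsilon')\le B_j$.

We have $\log B_j\le\sum_{i'\le i}m_{i'}2^{i'+2}$ and $\log(1/\varepsilon)\ge2^i$. So Lemma 1 applies with
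$$r_i=4\sum_{i'\le i}m_{i'}2^{i'-i}.$$
Use one net at each scale, and let $\rho$ be the composition of the resulting maps $\pi$. There are at most $\tau_n+1$ nonempty groups, and $\sum_ir_i\le8(\tau_n+1)$. The triangle inequality finishes the proof. ∎

## 4 Spikes and hidden targets

In this section functions map $[0,1)$, with Lebesgue measure, to $[0,1]$. A *$q$-cell* is an interval $[(i-1)/q,i/q)$.

Call a finite class $\mathcal G$ *$m$-interpolating* if there is an integer $q\ge m$ with the following property. For every set $E$ of at most $m$ points, some $g\in\mathcal G$ equals 1 on $E$ and vanishes on every $q$-cell that misses $E$.

Such a class can conceal a perfect predictor from every learner. Hiding a target among coordinate functions goes back to Dudley et al. (1994); see also Golovnev et al. (2019).

**Lemma 3 (Hidden Target).** *Let $\mathcal G$ be $m$-interpolating, let $w\in(0,1]$ and $M\ge|\mathcal G|$, and suppose $D(u/\sqrt w,\mathcal G)\le N(u)/2$ for all $u\in(0,1)$. Let $\mathcal F$ be the coordinate functions on $[0,1]^M$, with labels in $\{0,1\}$ and absolute loss. For every learner there is a realizable $P$ obeying $N$ under which its expected risk is at least*
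$$\frac w2\Big(1-\frac{2nw}m\Big)\Big(1-\sqrt{|\mathcal G|/M}\Big).$$
*For $w=m/(4n)$ and $M=4|\mathcal G|$, this equals $m/(32n)$.*

*Proof.* We choose $P$ at random. Independently draw a fair bit $\sigma$ for each $q$-cell, a uniform index $i^*\le M$, and uniform $g_1,\dots,g_M\in\mathcal G$. With probability $1-w$ an example is $(X,Y)=(0,0)$. Otherwise it is *active*: draw $U$ uniformly from $[0,1)$ and set
$$Y=\sigma(U),\qquad X^{i^*}=Y,\qquad X^i=g_i(U)\quad(i\ne i^*).$$
Coordinate $i^*$ has zero loss. The losses of any other coordinates $i,j$ are at distance at most $\sqrt w\,\|g_i-g_j\|$. So the covering numbers are at most $1+N(u)/2\le N(u)$.

Draw $n$ training examples and one test example. Let $\omega$ record which are active, together with their values of $U$. Call $\omega$ *good* if the test example is active, fewer than $m$ training examples are active, and none of these shares a cell with the test example. Markov's inequality and a union bound show that $\omega$ is good with probability at least $w(1-2nw/m)$.

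Fix a good $\omega$ and fix $\sigma$. These determine the label vector $y\in\{0,1\}^{n+1}$. The inputs form a matrix with $M$ columns. Column $i^*$ equals $y$, and the others are iid from a law $\nu$ that depends only on $\omega$. Interpolating the active points with label 1 shows that $\nu(y)\ge1/|\mathcal G|$. The density of the matrix with respect to $\nu^M$ is
$$\frac1M\sum_{i=1}^M\frac{\mathbf 1\{\text{column }i=y\}}{\nu(y)}.$$
Under $\nu^M$ this has variance at most $|\mathcal G|/M$. The law of the matrix is therefore within total variation distance $\frac12\sqrt{|\mathcal G|/M}$ of $\nu^M$, for every $\sigma$.

We may assume that predictions lie in $[0,1]$. If the matrix were drawn from $\nu^M$ independently of $\sigma$, the test label would be a fair bit independent of everything the learner sees, and the expected loss would be $1/2$. So the true expected loss given $\omega$ is at least $\frac12(1-\sqrt{|\mathcal G|/M})$. Averaging over $\omega$ proves the bound on average over $P$, and hence for some $P$. ∎

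We build interpolating classes one point at a time. A *$q$-spike family* is a finite class $S\ni0$ such that, for every $x$, some member equals 1 at $x$ and vanishes outside the $q$-cell of $x$. Our spikes are sums of low bumps at many scales, in the spirit of classical examples of irregular square-integrable processes (Hahn and Klass, 1977).

**Lemma 4 (Spikes).** *Let $q=4^{l_0}$ for an integer $l_0\ge0$. Let $s\ge\sqrt q$, $\theta\ge1$ and $\varepsilon\in(0,1)$ satisfy $J(\varepsilon)\ge8s\sqrt\theta$. Then there is a $q$-spike family $S$ with $|S|\le17(s/\varepsilon)^2$, with all norms at most $1/s$, and with*
$$D(u/s,S)\le\max\{1,N(u)/\theta\}\quad\text{for all }u\in(0,1).\tag{4}$$

*Proof.* Choose the integer $L$ with $2s/\varepsilon\le2^L<4s/\varepsilon$. For $l_0\le l\le L$ let $r_l=\sup\{u:N(u)\ge2\theta4^l\}$, with $\sup\emptyset=0$, and put $r_{L+1}=0$. Write $I_l(x)$ for the $4^l$-cell of $x$, and define
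$$b_l=\frac{2^l(r_l-r_{l+1})}{2s},\qquad\phi_x=\min\Big\{1,\sum_{l=l_0}^Lb_l\mathbf 1_{I_l(x)}\Big\}.$$
Let $S$ consist of $0$ and all the $\phi_x$. Then $|S|\le4^L+1\le17(s/\varepsilon)^2$.

The terms of the sum with index at least $l$ have total norm at most $r_l/(2s)$. This gives the norm bound, and it gives (4) for $u\ge r_{l_0}$. For $r_{l+1}\le u<r_l$, group the $\phi_x$ by $I_l(x)$ and put $0$ in a group of its own. Each group has diameter at most $r_{l+1}/s\le u/s$. There are at most $4^l+1\le N(u)/\theta$ groups, which proves (4).

It remains to show that $\sum_lb_l\ge1$, so that $\phi_x(x)=1$. If $r_L\ge\varepsilon$, then $b_L\ge1$. Otherwise, since $N(u)<2\theta4^l$ for $u>r_l$,
$$8s\sqrt\theta\le J(r_L)\le\sqrt{2\theta}\Big(2^{l_0}+\sum_{l=l_0}^{L-1}2^{l+1}(r_l-r_{l+1})\Big)\le s\sqrt{2\theta}\Big(1+4\sum_lb_l\Big).$$
This again gives $\sum_lb_l\ge1$. ∎

**Lemma 5 (Stacking).** *Let $S_1,S_2,\dots$ be a finite or infinite sequence of spike families. Suppose $S_j$ satisfies (4) with parameters $s_j$ and $\theta_j=2\prod_{i<j}|S_i|$, where $\sum_j1/s_j\le1$. Let $\mathcal G$ consist of all functions $\max_j\phi_j$ with $\phi_j\in S_j$ and only finitely many $\phi_j$ nonzero. Then $D(u,\mathcal G)\le N(u)/2$ for all $u\in(0,1)$. If there are $m$ families, all of them $q$-spike families for one $q\ge m$, then $\mathcal G$ is $m$-interpolating.*

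*Proof.* Since $|\max_j\phi_j-\max_j\phi_j'|\le\sum_j|\phi_j-\phi_j'|$, we have $D(u,\mathcal G)\le\prod_jD(u/s_j,S_j)$. Only finitely many factors exceed 1, because $\theta_j\ge2^j$. If none does, the product is $1\le N(u)/2$. If $j$ is the last that does, the product is at most $\prod_{i<j}|S_i|\cdot N(u)/\theta_j=N(u)/2$. To interpolate a set $E$, use one family for each point of $E$. ∎

## 5 Minimax rates

Theorem 2 reduces the analysis of ERM to a finite net, on which ordinary chaining applies. Appendix A carries this out and proves the following.

**Theorem 6 (Exact Oracle Inequality for a Profile).** *Let $(\ell,\mathcal F,P)$ obey $N$ and be $\eta$-stochastically mixable with $\eta\in(0,1]$. With probability at least $1-\delta$, every ERM satisfies*
$$P\ell_{\hat f}\le P\ell_{f^*}+\frac cn\Big(A_n+\tau_n+\frac{\log(2/\delta)}\eta\Big).$$

Our main result is that no learner improves on this rate. The proof is in Appendix B.

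**Theorem 7 (Minimax Rate).** *There are universal constants $c_1,c_2>0$ such that, for all $n\ge16$, all $\eta\in[n^{-1/2},1]$ and every profile with $N(n^{-1/4})\ge\log n$,*
$$c_1\min\Big\{1,\frac{A_n+\tau_n}n\Big\}\le\mathcal R_n(N,\eta)\le c_2\min\Big\{1,\frac{A_n+\tau_n}n\Big\}.$$
*The lower bound uses absolute loss and finite classes of at most $2\sup_uN(u)$ functions. Without the condition on $N(n^{-1/4})$, the upper bound still holds, and the lower bound holds after subtracting $c\log\log n/n$.*

## 6 Characterizing the profiles that give fast rates

Each profile guarantees either a fast rate or no rate at all.

**Theorem 8 (Dichotomy).** *Let $N$ be any profile and let $\eta\in(0,1]$.*

1. *If $J(0)<\infty$, then on every $\eta$-stochastically mixable problem obeying $N$, with probability at least $1-\delta$, ERM has excess risk at most $\frac c{\eta n}\log\frac{nJ(0)}\delta$.*
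2. *If $J(0)=\infty$, then $\mathcal R_n(N,\eta)\ge1/2$ for every $n$, even over realizable problems.*

*Proof.* For part 1, note that $u\sqrt{N(u)}\le J(0)$. By (2),
$$2^{2^{k_1-1}}\le N(n^{-2}/2)\le(2n^2J(0))^2.$$
So $A_n\le2^{k_1}/\eta\le c\log(nJ(0))/\eta$. Now apply (3) and Theorem 6.

For part 2, the hypothesis $J(\varepsilon)\ge8s\sqrt\theta$ of Lemma 4 can be met for all $s$ and $\theta$. Given $m$, let $q$ be the least power of 4 with $q\ge m$, so that $\sqrt q\le m$. Lemmas 4 and 5 with $s_j=m$ give an $m$-interpolating class with $D(u,\mathcal G)\le N(u)/2$. Apply Lemma 3 with $w=1$, and let $m$ and $M/|\mathcal G|$ tend to infinity. ∎

For ERM, one fixed problem exhibits the failure at every sample size.

**Theorem 9 (Failure of ERM).** *Let $J(0)=\infty$ and $\eta>0$. There is an $\eta$-stochastically mixable problem obeying $N$, with $\mathcal F$ countable and compact in $L_2(P)$, on which every ERM has excess risk at least $1/4$ on every sample.*

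*Proof.* Choose $\gamma\in(0,1/4]$ with $e^{-\eta/2}(1+(e^\eta-1)\gamma)\le1$. Use Lemma 4 to build an infinite sequence of spike families as in Lemma 5, with $q=1$ and $s_j=2^j/\gamma$. Let
$$\mathcal G^{(m)}=\Big\{\max_{m\le j<2m}\phi_j:\phi_j\in S_j\Big\}.$$
This class is finite, contains 0, and has norms at most $2^{1-m}\gamma$. Hence $\bigcup_m\mathcal G^{(m)}$ is countable and compact.

Let $\mathcal F$ be this union together with the constant $f^*=1/2$. Take $X$ uniform on $[0,1)$, $Y=1$, and absolute loss. By Lemma 5 the covering numbers are at most $1+N(u)/2\le N(u)$. For $g\ne f^*$ we have $Z_g=1/2-g$ and $Pg\le\gamma$. So $PZ_g\ge1/4$, and $Pe^{-\eta Z_g}\le1$ by convexity and the choice of $\gamma$.

On any sample of size $n$, some member of $\mathcal G^{(n)}$ has empirical risk 0. Since $f^*$ has empirical risk $1/2$, ERM never selects it. ∎

With $N(u)=(2/u)^C$ and $C\ge2$, this problem satisfies every stated hypothesis of Theorem 7 of Mehta and Williamson (2014) and violates its conclusion. For $C<2$, Theorem 8 proves their $O(\log n/n)$ rate from the $L_2(P)$ bound alone.

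For a large finite class, the covering bound remains useful when $C\ge2$. It replaces the usual $\log M$ by a much smaller quantity. Write $\log^*M$ for the number of logarithms needed to bring $M$ to at most 1.

**Corollary 10 (Polynomial Profiles).** *Fix $C>0$, $K\ge2^{1/C}$ and $\eta\in(0,1]$. For all large $n$ and all $M\ge n$, the minimax excess risk over $\eta$-stochastically mixable problems that obey $(K/u)^C$ and have $|\mathcal F|\le M$ is of order*
$$\min\Big\{1,\frac{\log n+L_C(M)}n\Big\},\qquad L_C(M)=\begin{cases}0,&C<2,\\ \log^*M,&C=2,\\ \log\log M,&C>2.\end{cases}$$
*The constants, and the threshold on $n$, depend only on $C$, $K$ and $\eta$.*

The calculation is in Appendix C. In particular, a class that forces constant excess risk at sample size $n$ must have size doubly exponential in $n$ when $C>2$. When $C=2$, its size must be a tower of height proportional to $n$. Sizes of these orders also suffice.

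## 7 Classification

Now let labels and hypotheses be binary, use 0-1 loss, and measure covering numbers in the disagreement metric $P(f\ne g)$, that is, in $L_1(P)$. The integral below is the one that Blanchard, Cohen and Kontorovich (2024) found for uniform convergence. We show that it also decides learnability and fast rates.

**Theorem 11 (Binary Classes).** *Let $N$ be a profile bounding the $L_1(P)$ covering numbers, and let $I=\int_0^1N(u)\,du$.*

1. *If $I<\infty$ and the problem is $\eta$-stochastically mixable with $\eta\le1$, then with probability at least $1-\delta$, ERM has excess risk at most $\frac c{\eta n}\log\frac{nI}\delta$.*
2. *If $I=\infty$, let $\mathcal F$ be the coordinate functions on $\{0,1\}^{\mathbb N}$. The minimax error over realizable distributions satisfying the covering bound is at least $1/2$ for every $n$.*

*Proof.* Lemma 1 holds in $L_1$ with $J(\varepsilon)=\int_\varepsilon^1N$. The proof is the same, with $p=1$ and no square roots on covering numbers. Apply it with $\varepsilon=n^{-2}$, $\varepsilon'=0$ and $r=1+\log I$. The net $T$ has at most $n^2I$ elements. Inequality (7) of Appendix A, together with (1), gives with probability at least $1-e^{-t}$
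$$PZ_g\le2P_nZ_g+\frac{c(\log|T|+t)}{\eta n}\quad\text{for all }g\in T.$$
Step 3 of that appendix, with $\mu=4r+9$, now proves part 1.

For part 2, we construct binary $q$-spike families that satisfy (4) in $L_1$, for arbitrary $q$, $s$ and $\theta$. Let $r_0=1$ and $r_i=\sup\{u:N(u)\ge(i+1)\theta\}$ for $i\ge1$. Then $r_i\downarrow0$, and $\sum_ir_i=\infty$ because $I=\infty$.

Cut $[0,1)$ from left to right into intervals. Give the $i$th interval length $r_i/(2s)$, ending it early if it reaches the end of a $q$-cell. Finitely many intervals exhaust $[0,1)$. Let $S$ consist of 0 and their indicators. If $r_{i+1}\le u<r_i$, removing the first $i$ indicators leaves a set of diameter at most $u/s$. So $D(u/s,S)\le i+1$, which gives (4).

Lemma 5, and Lemma 3 with $w=1$, hold in $L_1$ with the same proofs. Conclude as in Theorem 8, setting all coordinates after the $M$th to zero. This preserves the covering bound because $0\in\mathcal G$. ∎

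Thus the Benedek–Itai conjecture already fails for covering numbers $2/u$. Expressed through an $L_2$ profile, the binary criterion reads $\int_0^1uN(u)\,du<\infty$. The profile $N(u)=2u^{-2}\log^{-2}(e/u)$ satisfies it and has $J(0)=\infty$. It therefore guarantees fast rates for classification and no rate for real-valued losses.

## 8 Discussion

Stochastic mixability controls the coarse scales of a class, since $\eta$ enters the rate only through $A_n$. It does nothing for the fine scales, where our lower bounds are realizable. Bracketing and universal entropy assumptions exclude the spikes of Section 4. Theorem 8 shows that an additional assumption is needed exactly when $\int_0^1\sqrt N$ diverges.

Three questions remain. For profiles with $N(n^{-1/4})<\log n$, our bounds differ by an additive $O(\log\log n/n)$. Our rate is a worst case over bounded losses and classes, and convex classes with strongly convex losses may behave better. Finally, the product argument of Lemma 1 uses boundedness, and we do not know what replaces $\tau_n$ for unbounded losses.

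## A Proof of Theorem 6

We use two standard tools. The first is Bennett's bound: for $|h|\le1$ and $\lambda>0$,
$$\log Pe^{\lambda(Ph-h)}\le(e^\lambda-1-\lambda)Ph^2.\tag{5}$$
The second follows from Bousquet's form of Talagrand's inequality (Massart and Nédélec, 2006, equation (18)). Let $\Delta=\sup_h(P_n-P)h$ over a countable class with $|h|\le1$ and $Ph^2\le v$. Then with probability at least $1-e^{-t}$,
$$\Delta\le2\,\mathsf E\Delta+\sqrt{2vt/n}+3t/n.\tag{6}$$

We may assume $\tau_n<\infty$. Identify $f$ with $\ell_f$, put $t=\log(3/\delta)$, and take $T$ and $\rho$ from Theorem 2. Then $|T|\le2^{2^{k_1}}$.

For $k<k_1$, let $T_k$ be an $e_k$-net of the loss class with at most $2^{2^k}$ elements, and let $\pi_k:T\to T_k$ be a nearest-point map. Let $T_{k_1}=T$, with $\pi_{k_1}$ the identity.

Let $k_0$ be the first $k<k_1$ with $\lambda_k\ge\eta$, or $k_1$ if there is none. If $k_0<k_1$ then $\xi_{k_0}\ge\eta$. In either case, every $g\in T$ satisfies
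$$\|g-\pi_{k_0}g\|^2\le v:=\frac{2^{k_0}}{\eta^2n}.$$
If $k_0\ge1$, then $a_{k_0-1}\ge2^{k_0}/(4\eta)$. So in all cases $2^{k_0}/\eta\le4A_n+1/\eta$.

### Step 1: Chaining from level $k_0$

For $k_0\le k<k_1$, there are at most $2^{3\cdot2^k}$ links $h=\pi_{k+1}g-\pi_kg$. Each has $|h|\le1$ and $Ph^2\le4e_k^2$. Apply (5) at $\lambda_k$, where $e^{\lambda_k}-1-\lambda_k\le\xi_k^2/2$. This gives
$$\mathsf E\max_h(P-P_n)h\le\frac{3\cdot2^k\log2+2ne_k^2\xi_k^2}{n\lambda_k}\le\frac{5\cdot2^k}{n\lambda_k}\le\frac{10a_k}n.$$
The last step uses $\lambda_k\ge\lambda_{k_0}\ge\eta$. Sum over $k$ and apply (6). With probability at least $1-e^{-t}$, every $g\in T$ satisfies
$$(P-P_n)(g-\pi_{k_0}g)\le\frac{20A_n}n+\sqrt{\frac{2vt}n}+\frac{3t}n\le\frac cn\Big(A_n+\frac t\eta\Big).$$

### Step 2: Stochastic mixability at level $k_0$

Let $T'$ be any finite subset of the loss class. Apply (5) with $\lambda=\eta/12$ and take a union bound. With probability at least $1-e^{-t}$,
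$$(P-P_n)Z_{g'}\le\frac\eta{12}PZ_{g'}^2+\frac{12(\log|T'|+t)}{\eta n}\quad\text{for all }g'\in T'.\tag{7}$$
Take $T'=T_{k_0}$ and $g'=\pi_{k_0}g$. By (1), $PZ_{g'}^2\le2PZ_g^2+2v\le6PZ_g/\eta+2v$. Adding the bound from Step 1 and rearranging gives
$$PZ_g\le2P_nZ_g+\frac cn\Big(A_n+\frac t\eta\Big)\quad\text{for all }g\in T.\tag{8}$$

### Step 3: From the net to the class

Let $W=\sup_fnP_n|f-\rho f|$ and $\mu=41(\tau_n+1)$, so that $\mathsf EW\le\mu$. Each $h=|f-\rho f|$ has $Ph^2\le Ph\le\mu/n$. By (6), $W\le4\mu+4t$ with probability at least $1-e^{-t}$.

For an ERM $\hat f$, the function $g=\rho\hat f$ satisfies
$$P_nZ_g\le\frac{W+1}n\qquad\text{and}\qquad PZ_{\hat f}\le PZ_g+\frac\mu n.$$
Substituting these into (8) proves the theorem. The three events fail with total probability at most $\delta$. ∎

## B Proof of Theorem 7

Since $\lambda_0\le n^{-1/2}\le\eta$, we have $A_n\ge a_0\ge1/(2\eta)$. The upper bound follows by integrating Theorem 6 over $\delta$. For the lower bound we use a separate construction for each of three ranges of scales.

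### Step 1: Thinning the coarse scales

Let $\mathcal I$ consist of $k_1-1$ and all $k<k_1$ with $e_{k+1}\le2^{-1/4}e_k$. If $k<k_1$ is not in $\mathcal I$, then $\xi_{k+1}\le2^{3/4}\xi_k$. By concavity $\lambda_{k+1}\le2^{3/4}\lambda_k$, and hence $a_{k+1}\ge2^{1/4}a_k$. Summing geometric series gives $A_n\le7\sum_{k\in\mathcal I}a_k$ and
$$\sum_{j\in\mathcal I,\ j\ge k}e_j^2\le4e_k^2\quad\text{for every }k.\tag{9}$$
Split $\mathcal I$ into $\mathcal I_1=\{k\in\mathcal I:\xi_k\le1\}$ and $\mathcal I_2=\{k\in\mathcal I:\xi_k>1\}$.

### Step 2: The scales with $\xi_k\le1$

This step is a multiscale form of Assouad's argument; compare Massart and Nédélec (2006). For each $k\in\mathcal I_1$, take a block of $d_k=\lceil2^{k-1}\rceil$ points, each of mass $p_k$, where
$$h_k=\frac{\max\{\eta,\xi_k\}}2,\qquad p_k=\frac1{16nh_k^2}.$$
Block $k$ has mass at most $e_k^2/4$, so by (9) the total mass is at most 1. Put the remaining mass on a point where the label and all hypotheses are 0.

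Let $\mathcal F$ contain all binary labelings of the blocks. For an unknown $\sigma\in\mathcal F$, the label at a point $x$ of block $k$ equals $\sigma(x)$ with probability $(1+h_k)/2$. Then $f^*=\sigma$.

Where $f$ differs from $\sigma$, the conditional mean of $e^{-\eta Z_f}$ is $\cosh\eta-h_k\sinh\eta$. This is at most 1 because $h_k\ge\tanh(\eta/2)$. So the problem is $\eta$-stochastically mixable.

For $e_{k+1}\le u<e_k$, group the hypotheses by their labels on the blocks $j\le k$. There are at most $2^{2^k}\le N(u)$ groups, and by (9) each has diameter at most $e_{k+1}$. So the problem obeys $N$.

Flipping $\sigma$ at one point of block $k$ changes the law of the sample by Kullback–Leibler divergence at most $4np_kh_k^2=1/4$. By Pinsker's inequality the total variation distance is less than $1/2$. For uniform $\sigma$, every learner with predictions in $[0,1]$ therefore has $\mathsf E|\hat f(x)-\sigma(x)|\ge1/4$. The point $x$ contributes $p_kh_k|\hat f(x)-\sigma(x)|$ to the excess risk. Since $h_k\le\eta+\lambda_k$ when $\xi_k\le1$,
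$$\mathcal R_n\ge\sum_{k\in\mathcal I_1}\frac{d_kp_kh_k}4\ge\frac1{128n}\sum_{k\in\mathcal I_1}a_k.\tag{10}$$

The same argument applies to any single index $k<k_1$ with $\xi_k\le1$. Suppose $N(n^{-1/4})\ge\log n$, and take the largest $k$ with $2^{2^k}<\log n$. Then $e_k\ge n^{-1/4}$, so $\xi_k\le1$ and $a_k\ge2^{k-1}$. Hence
$$\mathcal R_n\ge\frac{c\log\log n}n.\tag{11}$$

### Step 3: The scales with $\xi_k>1$

For $k\in\mathcal I_2$ we have $k\ge1$. Since $e_k\ge n^{-2}$, we also have $\log2<\lambda_k\le k+2\log n$. Put
$$\Sigma=\sum_{k\in\mathcal I_2}\frac{2^k}{\lambda_k}\ge\sum_{k\in\mathcal I_2}a_k,\qquad\mu_k=\frac{2^k}{100\lambda_k}.$$
Only $O(\log\log n)$ of these indices have $\mu_k<1$. They contribute at most $c_0\log\log n$ to $\Sigma$, for a universal $c_0$. Let
$$m=\Big\lfloor\min\Big\{n,\frac{\Sigma-c_0\log\log n}{203}\Big\}\Big\rfloor.$$
We claim that
$$\mathcal R_n\ge\frac m{32n}.\tag{12}$$

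We may assume $m\ge1$. Keep the indices $k\in\mathcal I_2$ with $\mu_k\ge1$ and $2^k\ge m$. Those with $2^k<m$ contribute at most $3m$ to $\Sigma$, so the kept indices satisfy
$$\sum_k\lfloor\mu_k\rfloor\ge\frac{\Sigma-c_0\log\log n-3m}{200}\ge m.$$

For each kept $k$, let $q_k$ be the power of 2 in $[2^k\xi_k^2,2^{k+1}\xi_k^2)$. Let $\mathcal G_k$ consist of the indicators of unions of at most $\mu_k$ of the $q_k$-cells. The class $\mathcal G=\{\max_kg_k:g_k\in\mathcal G_k\}$ is $m$-interpolating, with $q=\min_kq_k\ge m$. Moreover,
$$\log|\mathcal G_k|\le\mu_k\log\frac{eq_k}{\mu_k}\le\mu_k\log(200e\lambda_k\xi_k^2)\le13\mu_k\lambda_k\le2^{k-2}\log2.$$

Let $w=m/(4n)$. Two members of $\mathcal G_k$ differ on a set of measure at most $2\mu_k/q_k$, and
$$w\cdot\frac{2\mu_k}{q_k}\le\frac{2^k}{4n}\cdot\frac2{100\lambda_k\xi_k^2}\le\frac{e_k^2}4.$$
Now let $k\ge0$ be arbitrary and $e_{k+1}\le u<e_k$. Group the members of $\mathcal G$ by their components $g_j$ with $j\le k$. By (9), each group has diameter at most $u/\sqrt w$. The number of groups is at most $2^{(2^k-1)/2}\le N(u)/2$. Lemma 3 gives (12).

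### Step 4: The fine scales

Let $m=\min\{n,\tau_n\}$, and suppose $m\ge1$. Let $q$ be the least power of 4 with $q\ge m$. We build $S_1,\dots,S_m$ in turn from Lemma 4, with $s=m$, $\varepsilon=\varepsilon_j$ and $\theta=\theta_j=2\prod_{i<j}|S_i|$.

The families already built satisfy $\sqrt{|S_i|}\le\sqrt{17}\,n/\varepsilon_i\le\varepsilon_i^{-2}$. Hence
$$8m\sqrt{\theta_j}\le12n\prod_{i=1}^{j-1}\varepsilon_i^{-2}\le B_{j-1}\le J(\varepsilon_j),$$
so Lemma 4 applies at every stage. Lemma 5 and Lemma 3, with $w=m/(4n)$, give
$$\mathcal R_n\ge\frac{\min\{n,\tau_n\}}{32n}.\tag{13}$$

### Putting it all together

Averaging (10), (12) and (13) and using Step 1 gives
$$n\mathcal R_n\ge c\min\{n,A_n+\tau_n\}-c'\log\log n$$
for every profile, with $c'$ universal. When $N(n^{-1/4})\ge\log n$, inequality (11) absorbs the last term.

Finally, let $u\downarrow0$ in the covering bounds. The class in Step 2 has at most $\sup N$ members. The classes $\mathcal G$ in Steps 3 and 4 consist of step functions that are distinct in $L_2$, so each has at most $\frac12\sup N$ members. Lemma 3 then uses $4|\mathcal G|\le2\sup N$ hypotheses. ∎

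## C Proof of Corollary 10

The problems in question obey $N_M(u)=\min\{M,(K/u)^C\}$. The lower bound of Theorem 7 for $N_{M/2}$ uses at most $M$ hypotheses, and the hypotheses of that theorem hold for large $n$. It therefore suffices to show that $A_n+\tau_n\asymp\log n+L_C(M)$ for the profile $N_M$, uniformly in $M\ge n/2$.

**The coarse term.** By (2), $2^{2^{k_1-1}}\le(2Kn^2)^C$, so $A_n\le2^{k_1}/\eta=O(\log n)$. Conversely, take the largest $k$ with $2^{2^k}<N_M(n^{-1/4})$. Then $2^k\asymp\log n$ and $e_k\ge n^{-1/4}$, so $\xi_k\le1$ for large $n$ and $a_k\ge2^{k-1}$. Thus $A_n\asymp\log n$.

**The fine term.** If $C<2$, then $J(0)$ is bounded uniformly in $M$, so $\tau_n=0$ for large $n$.

Let $C\ge2$ and $u_M=KM^{-1/C}$. On $[u_M,1/2]$ we have $J(\varepsilon)=K\log(1/\varepsilon)$ if $C=2$, and $J(\varepsilon)\asymp\varepsilon^{1-C/2}$ if $C>2$. In both cases $J(0)=J(u_M)+u_M\sqrt M\asymp J(u_M)$.

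Let $j^*$ be the first $j$ with $B_j>J(u_M)$. Since $B_{j+1}\ge n^4B_j$, we have $j^*\le\tau_n\le j^*+1$ for large $n$. Put $\beta_j=\log B_j$, so that $\beta_0=4\log n$. For $j<j^*$,
$$\beta_{j+1}=\beta_j+\max\Big\{4\log n,\ 2\log\frac1{J^{-1}(B_j)}\Big\}.$$

If $C>2$, the ratio $\beta_{j+1}/\beta_j$ lies between two constants greater than 1. The index $j^*$ counts the steps needed to get from $4\log n$ past $\log J(u_M)\asymp\log M$. Hence $j^*+\log n\asymp\log\log M+\log n$.

If $C=2$, then $\beta_{j+1}\asymp e^{\beta_j}$. For large $n$, each step raises $\log^*\beta_j$ by at most 2, and every two steps raise it by at least 1. The value to be passed is $\log J(u_M)\asymp\log\log M$. Hence $j^*+\log n\asymp\log^*M+\log n$. ∎
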